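# A short convergence proof for adaptive simulated annealing on a finite set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gong, Liu and Qian studied simulated annealing on a finite set, with reversible proposals, in which the energy at step $n$ is the mean of $K(n)$ i.i.d. observations of finite variance. We give a short, self-contained proof of their convergence theorem. It uses no spectral gap estimate and no general theorem on time-dependent energies. Suppose that $0\le\beta_n-\beta_{n-1}\le 1/(cn)$ with $c$ above the critical depth $m$, and that $\sum n^\eta/K(n)<\infty$ for some $\eta\in(m/c,1)$. Then, for almost every sequence of observations, the probability of exceeding the minimum by more than $\delta$ at step $n$ is $O(e^{-\beta_n\delta})$. This gives their polynomial bound whenever $\liminf\beta_n/\log n>0$, and an example shows that a polynomial bound needs this condition. The summability condition can be relaxed to $K(n)\ge n^\eta$ for large $n$.

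*MSC:* 60J10; 65C05

*Keywords:* Simulated annealing; Adaptive algorithm; Random energy; Time-inhomogeneous Markov chain

## 1. Introduction

In clustering, pattern recognition and simulation, one often has to minimize an expectation $U(x)$ that can only be estimated from data. When $x$ ranges over a finite set, it is natural to run simulated annealing with the current sample mean in place of $U$. The energy then changes at every step, and it must be shown that the chain still finds the minima of $U$.

For an exactly known energy, the critical cooling speed was determined by Hajek (1988), and Holley and Stroock (1988) gave a proof of convergence through the spectral gap. Chiang and Chow (1988) found the order of the probabilities of individual states. Frigerio and Grillo (1993) and Löwe (1996) extended the spectral method to time-dependent energies; see also Del Moral and Miclo (1999). Algorithms with fresh noise at each step were treated by Gelfand and Mitter (1989), Gutjahr and Pflug (1996), and Bouttier and Gavra (2019). The last of these works in continuous time, again through the spectral gap. Shah (2020) considers running averages with sub-Gaussian noise and additional exploration.

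The present paper concerns the algorithm of Gong et al. (2001), which we now recall. Let $\mathbf X$ be a set of $N$ points, and write $\|\phi\|_\infty=\max_x|\phi(x)|$. For each $x\in\mathbf X$, let $U_1(x),U_2(x),\dots$ be i.i.d. random variables on $(\Omega,\mathscr F,\mathbf P)$ with mean $U(x)$ and variance at most $D<\infty$. Given positive integers $K(1)\le K(2)\le\cdots$ tending to infinity, put

$$S_l=\frac1l\sum_{j=1}^lU_j,\qquad V_n=S_{K(n)}.$$

Let $\mu_0$ be a strictly positive probability on $\mathbf X$. Let $q_0$ be an irreducible transition matrix such that $\alpha(x,y)=\mu_0(x)q_0(x,y)$ is symmetric. For inverse temperatures $\beta_n\ge0$ and $n\ge1$, define

$$q_n(x,y)=q_0(x,y)\,e^{-\beta_n(V_n(y)-V_n(x))^+}\quad(y\ne x),\qquad q_n(x,x)=1-\sum_{y\ne x}q_n(x,y).$$

For fixed $\omega\in\Omega$, let $Q_\omega$ be the law of the Markov chain $(Y_n)$ whose $n$th step is governed by $q_n$. The initial law is arbitrary.

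Fix a minimizer $x'$ of $U$, and put $\zeta=U(x')$ and $C_1=1/\mu_0(x')$. A path is a sequence of states with $q_0(x_{i-1},x_i)>0$. Let $H(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest value of $U$ on the path. The critical depth is

$$m=\max_{x,y\in\mathbf X}\{H(x,y)-U(x)-U(y)+\zeta\}\ge0 .$$

Taking $y=x'$ and erasing loops, we obtain the only property of $m$ that will be needed:

$$\text{each }x\text{ is joined to }x'\text{ by a path of distinct states on which }U\le U(x)+m. \tag{1.1}$$

Let $c>m$ and $m/c<\eta<1$. Gong et al. (2001) assume

$$0\le\beta_n-\beta_{n-1}\le\frac1{cn},\tag{1.2}$$

$$\sum_{n\ge1}\frac{n^\eta}{K(n)}<\infty,\tag{1.3}$$

together with $\beta_n\to\infty$ and $[K(n)-K(n-1)]/K(n)=O(n^{-\eta})$. Their conclusion is that for $\delta,\varepsilon>0$ and all large $n$,

$$\mathbf P\left\{Q_\omega(U(Y_n)>\zeta+\delta)<C_1n^{-\delta/4c}+C_{2}\,n^{v}\right\}\ge1-\varepsilon,\tag{1.4}$$

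with nonrandom constants $C_2$ and $v<0$. We prove the following stronger statement.

**Main Theorem.** *Let $c>m$ and $m/c<\eta<1$, and assume (1.2) and (1.3).*

(a) *For $\mathbf P$-almost every $\omega$ and every $y\in\mathbf X$,*

$$\limsup_{n\to\infty}\ e^{\beta_n(U(y)-\zeta)}\,Q_\omega(Y_n=y)\le C_1\mu_0(y).\tag{1.5}$$

(b) *For any $\delta,\varepsilon>0$ there is $n_0$ such that*

$$\mathbf P\left\{Q_\omega(U(Y_n)>\zeta+\delta)<C_1e^{-\beta_n\delta}\ \text{ for all }n>n_0\right\}\ge1-\varepsilon .$$

(c) *If $\liminf\beta_n/\log n>0$, then (1.4) holds for all large $n$, with $C_2$ and $v<0$ independent of $n$ and $\omega$. If $\beta_n\ge(\log n)/(4c)$ for large $n$, in particular if $\beta_n=c^{-1}\log n+O(1)$, it holds with any $C_2\ge0$ and any $v$.*

**Remark 1.1.** The statement in Gong et al. (2001) has no lower bound on the growth of $\beta_n$. Its wording allows the constants to depend on $n$, but then (1.4) is trivial. With constants independent of $n$, the first condition in (c) cannot be omitted.

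To see this, take $\mathbf X=\{0,1\}$, $U_n(x)=U(x)=x$ and $\mu_0\equiv q_0\equiv\frac12$, so that $m=0$. Since $q_n(0,1)=\frac12e^{-\beta_n}$ and $q_n(1,1)=\frac12$, we have

$$Q_\omega(Y_n=1)\ge\tfrac12e^{-\beta_n}.$$

For $\delta,\varepsilon<1$, (1.4) therefore forces $\liminf\beta_n/\log n>0$. This fails for the admissible schedule $\beta_n=\sum_{k=1}^n1/(ck\log(k+2))$. Thus (c) covers every schedule for which (1.4) is true in general.

**Remark 1.2.** For a general schedule, Lemma 1.2 and Proposition 2.4 of Gong et al. (2001) lead to (1.4) with $e^{-\beta_n\delta/4}$ in place of $n^{-\delta/4c}$. Part (b) implies this version for every schedule satisfying (1.2), with $\delta$ instead of $\delta/4$ and without the term $C_2n^v$. Letting $\delta\uparrow1$ in the example shows that, when $\beta_n\to\infty$, the exponent $\beta_n\delta$ cannot be multiplied by a constant larger than $1$.

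**Remark 1.3.** No condition on the increments of $K(n)$ is used. Corollary 2.4 also weakens (1.3), so that the plain running mean $K(n)=n$ is allowed for every $c>m$.

The original proof compares the law of $Y_n$ with the normalized Gibbs measure. It imports the spectral gap bound of Holley and Stroock and the evolution theorem of Frigerio and Grillo. It then uses the Hájek–Rényi inequality and three lemmas to make the hypotheses of that theorem uniform in $\omega$.

We instead scale the Gibbs measure to have mass at least $1$ at $x'$, and measure only the *excess* of the law of $Y_n$ over it. This excess vanishes at $x'$, so summing along the paths in (1.1) shows that it contracts. Over the last $n^\theta$ steps, for a suitable $\theta<1$, the Gibbs measures can be made increasing at negligible cost. Their variation then produces no error term, and there is no recursive inequality to solve. The limit in (1.5) does not depend on $\omega$, so no uniform estimates are required either.

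## 2. Proof of the Main Theorem

Several ingredients have precedents. Path estimates come from Holley and Stroock (1988) and Diaconis and Stroock (1991), and the alternation in Lemma 2.2 resembles the latter authors' use of odd paths. For path estimates with a Dirichlet boundary condition, see Diaconis et al. (2019). One-step $L^2$ identities appear in Fill (1991). Passing to a positive part is the usual truncation device of maximum principles. Increasing invariant measures are used by Dembo et al. (2019) and by Moumeni (2024), who also notes that they can be produced by rescaling. No result of these papers is used below.

We begin with the observations.

**Lemma 2.1.** *Under (1.3), $\sum_n n^\eta\|V_n-U\|_\infty^2<\infty$ almost surely.*

**Proof.** We have $E\|V_n-U\|_\infty^2\le\sum_x\operatorname{Var}V_n(x)\le ND/K(n)$, so the series has finite expectation. $\square$

For a probability $\nu$ and a strictly positive measure $\pi$ on $\mathbf X$, not necessarily normalized, define

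$$\Phi(\nu,\pi)=\sum_{x\in\mathbf X}\frac{[(\nu(x)-\pi(x))^+]^2}{\pi(x)} .$$

Note that $\Phi(\nu,\pi)$ does not increase when $\pi$ is increased.

**Lemma 2.2.** *Let $q$ be a transition matrix reversible with respect to $\pi$, where $\pi(x')\ge1$, and let $\kappa>0$. Suppose that for each $x$ there are distinct states $x=x_0,\dots,x_l=x'$ with $\pi(x_{i-1})q(x_{i-1},x_i)\ge\kappa\pi(x)$ for $1\le i\le l$. Then, for every probability $\nu$,*

$$\Phi(\nu q,\pi)\le e^{-\kappa/N^3}\,\Phi(\nu,\pi).$$

**Proof.** Put $f=(\nu/\pi-1)^+$ and $g=((\nu q)/\pi-1)^+$. In $L^2(\pi)$ we have $\|f\|^2=\Phi(\nu,\pi)$ and $\|g\|^2=\Phi(\nu q,\pi)$. Both functions vanish at $x'$, because $\pi(x')\ge1$.

By reversibility, $(\nu q)/\pi=q(\nu/\pi)\le1+qf$. Hence $0\le g\le qf$, and

$$\mathcal E:=\sum_{a,b}\pi(a)q(a,b)\,(g(a)-f(b))^2=\|g\|^2-2\langle g,qf\rangle+\|f\|^2\le\|f\|^2-\|g\|^2 .$$

Along the path of $x$, consider the sequence $f(x_0),g(x_1),f(x_2),g(x_3),\dots$. It starts at $f(x)$ and ends at $0$. Since $\pi(a)q(a,b)$ is symmetric, each squared increment occurs in $\mathcal E$ with weight at least $\kappa\pi(x)$. Therefore $f(x)\le N\sqrt{\mathcal E/(\kappa\pi(x))}$.

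Squaring, multiplying by $\pi(x)$ and summing over $x$ gives $\|f\|^2\le N^3\mathcal E/\kappa$. Thus $\|g\|^2\le(1-\kappa/N^3)\|f\|^2$. $\square$

The next statement is deterministic.

**Proposition 2.3.** *Assume (1.2) with $c>m$. Then (1.5) holds at every $\omega$ for which, for some $\gamma\in(m/c,1)$,*

$$\|V_n-U\|_\infty\log n\to0\qquad\text{and}\qquad\sum_{n\ge2}n^\gamma\|V_n-V_{n-1}\|_\infty^2<\infty.\tag{2.1}$$

**Proof.** Constants may depend on $\omega$, but not on $n$ or $k$. Let $\nu_k$ be the law of $Y_k$, so that $\nu_k=\nu_{k-1}q_k$. Fix $\theta\in(m/c,\gamma)$, and put $s=n-\lceil n^\theta\rceil$, with $n$ so large that $s\ge n/2$. By (1.2) and (2.1), uniformly for $s\le k\le n$,

$$\beta_k\le c^{-1}\log n+\beta_1,\qquad\beta_k\|V_k-U\|_\infty\to0.\tag{2.2}$$

For these $k$ define

$$G_k=\beta_k(V_k-V_k(x')),\qquad r_k=\sum_{j=s+1}^k\|G_j-G_{j-1}\|_\infty,\qquad\pi_k=C_1\mu_0\,e^{r_k-G_k}.$$

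Then $q_k$ is reversible with respect to $\pi_k$, we have $\pi_k(x')\ge1$, and $\pi_s\le\pi_{s+1}\le\dots\le\pi_n$. Since $\|G_s\|_\infty=O(\log n)$, there is a constant $B$ with $\pi_s\ge n^{-B}$.

Next,

$$\|G_j-G_{j-1}\|_\infty\le2\beta_n\|V_j-V_{j-1}\|_\infty+\frac{2\|V_{j-1}\|_\infty}{cj}.$$

The Cauchy–Schwarz inequality and (2.1) give $r_n=O(n^{(\theta-\gamma)/2}\log n+n^{\theta-1})\to0$. With (2.2), this yields

$$\pi_n(y)=(1+o(1))\,C_1\mu_0(y)\,e^{-\beta_n(U(y)-\zeta)}.\tag{2.3}$$

If $(a,b)$ is a step of the path of $x$ in (1.1), then (2.2) gives

$$\frac{\pi_k(a)q_k(a,b)}{\pi_k(x)}=\frac{\alpha(a,b)}{\mu_0(x)}\,e^{-\beta_k[V_k(a)\vee V_k(b)-V_k(x)]}\ge\alpha(a,b)\,e^{-\beta_km-2\beta_k\|V_k-U\|_\infty}\ge\kappa_0n^{-m/c},$$

for a constant $\kappa_0>0$. By Lemma 2.2 and $\pi_k\ge\pi_{k-1}$,

$$\Phi(\nu_k,\pi_k)\le\exp(-\kappa_0n^{-m/c}/N^3)\,\Phi(\nu_{k-1},\pi_{k-1}),\qquad s<k\le n.$$

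Iterate this, starting from $\Phi(\nu_s,\pi_s)\le\sum_x\nu_s(x)^2/\pi_s(x)\le n^B$. Since $\theta>m/c$,

$$\left[\left(\frac{\nu_n(y)}{\pi_n(y)}-1\right)^{+}\right]^2\le\frac{\Phi(\nu_n,\pi_n)}{\pi_n(y)}\le n^{2B}\exp(-\kappa_0n^{\theta-m/c}/N^3)\to0 .$$

Together with (2.3), this is (1.5). $\square$

**Proof of the Main Theorem.** By Lemma 2.1, almost surely $\|V_n-U\|_\infty=o(n^{-\eta/2})$. Also,

$$\|V_n-V_{n-1}\|_\infty^2\le2\|V_n-U\|_\infty^2+2\|V_{n-1}-U\|_\infty^2.$$

Hence (2.1) holds almost surely with $\gamma=\eta$, and Proposition 2.3 gives (a).

Let $A_\delta=\{y:U(y)>\zeta+\delta\}$. Summing (1.5) over $A_\delta$ gives, almost surely,

$$\limsup_{n\to\infty}e^{\beta_n\delta}Q_\omega(Y_n\in A_\delta)\le C_1\mu_0(A_\delta)<C_1,$$

because $x'\notin A_\delta$. The events in (b) therefore increase to an event of probability one as $n_0\to\infty$. This proves (b).

If $\beta_n\ge\rho\log n$ for large $n$, with $\rho>0$, then $C_1e^{-\beta_n\delta}\le C_1n^{-\rho\delta}$. So (b) gives (1.4) with $C_2=C_1$ and $v=-\rho\delta$. When $\rho=1/(4c)$, the first term of (1.4) alone suffices. This proves (c). $\square$

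The Main Theorem is now proved. One further variance computation shows that far fewer observations suffice.

**Corollary 2.4.** *The Main Theorem remains true if (1.3) is replaced by the weaker condition that $K(n)\ge n^\eta$ for all large $n$. In particular it holds for $K(n)=n$.*

**Proof.** It is enough to verify (2.1) almost surely. The Marcinkiewicz–Zygmund law states that $l^{-1/p}\sum_{j\le l}\xi_j\to0$ almost surely for centered i.i.d. variables with $E|\xi_1|^p<\infty$, where $1<p<2$ (Durrett, 2019, Section 2.5). With $p=3/2$ it gives $\|V_n-U\|_\infty=o(n^{-\eta/3})$, and hence the first condition.

For $j\le l$ we have $E(S_l(x)-S_j(x))^2=(1/j-1/l)\operatorname{Var}U_1(x)$. Take $\gamma\in(m/c,\eta)$. By telescoping,

$$\sum_{2^i<n\le2^{i+1}}n^\gamma E\|V_n-V_{n-1}\|_\infty^2\le\frac{2^{(i+1)\gamma}ND}{K(2^i)}=O(2^{-i(\eta-\gamma)}).$$

This is summable in $i$, so the series in (2.1) converges almost surely. $\square$

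## 3. Unsolved problems

Gong et al. (2001) asked how $K(n)$ should be chosen. Corollary 2.4 gives a partial answer. The same asymptotic bound (1.5) holds for every choice with $K(n)\ge n^\eta$ for large $n$ and some $\eta\in(m/c,1)$. By Remark 1.2, its exponent cannot be improved in general even with exact observations. We have not determined which choice minimizes $n_0$ in (b) for a given sampling budget, and we have not treated more slowly growing $K(n)$.

They also asked when the algorithm should be stopped. Our $n_0$ depends on the unknown energy $U$, so the theorem does not provide a stopping rule based on the observations alone.
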